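\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact Controllability of Quasilinear Degenerate Wave Equations and of a Gas with a Physical Vacuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth solutions of one-dimensional quasilinear wave equations that degenerate at one endpoint and are controlled at the other. The main example is a polytropic gas that lies on a piston and is bounded above by a physical vacuum. It includes shallow water with a moving shoreline. Assume that gravity has a positive lower bound and does not decrease with depth, and that entropy does not increase with depth. We show that, on a compact time interval, every smooth curve whose downward acceleration is less than gravity is the vacuum boundary of a smooth flow. This yields global exact controllability between all states that evolve smoothly in their own domain of determinacy, in both time directions. No other state can be both reached from rest and brought to rest. All possible control times are determined. For constant gravity $g$, the gas can be moved from rest to rest over a distance $h>0$ if and only if $T>T_*+\sqrt{2h/g}$, where $T_*$ is the round-trip time of sound. For a general class of equations, with no monotonicity assumption, local exact controllability along a smooth trajectory holds if and only if the reflected characteristic returns to the control strictly before the final time.
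\end{abstract}

\section{Introduction and main results}

Fix $T>0$, $L>0$ and $\nu\ge0$, and put $Q=[0,L]\times[0,T]$. We are interested in the quasilinear degenerate wave equation
\begin{equation}\label{eq}
w_{tt}-x^{-\nu}\big(x^{\nu+1}F(x,t,w,w_x)\big)_x=G(x,t,w,w_t)+xH(x,t,w,w_t,w_x),
\end{equation}
with a control $\theta$ at the non-degenerate endpoint:
\begin{equation}\label{bc}
w(L,t)=\theta(t),\qquad w[0]=U_0,\qquad\text{where } w[t]=\big(w(\cdot,t),w_t(\cdot,t)\big).
\end{equation}
Smooth always means $C^\infty$. The functions $F(x,t,w,p)$, $G(x,t,w,v)$ and $H(x,t,w,v,p)$ are smooth for $x\in[0,L]$, $t,v\in\R$ and $(w,p)$ in a product $\mathcal O$ of two open intervals. We assume that $F_p>0$.

\begin{definition}
A solution of $(\ref{eq})$ on a closed region of $[0,L]\times\R$ is the restriction of a smooth function on the plane which satisfies $(w,w_x)\in\mathcal O$ and $(\ref{eq})$ in that region. A state is a pair $(w_0,w_1)$ of smooth functions on $[0,L]$ with $(w_0,w_0')\in\mathcal O$. The state $U_0$ can be steered to $U_1$ in time $T$ if, for some $\theta$, the system $(\ref{eq})$--$(\ref{bc})$ has a solution on $Q$ with $w[T]=U_1$.
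\end{definition}

Smoothness at $x=0$ takes the place of a boundary condition, and $(U_0,\theta)$ determines the solution (Lemma \ref{uniq}). If $F=p$ and $G=H=0$, the variable $\xi=(x/(\nu+1)^2)^{\nu+1}$ turns (\ref{eq}) into
\begin{equation}\label{lin}
w_{tt}-(\xi^\alpha w_\xi)_\xi=0,\qquad(\xi^\alpha w_\xi)(0,t)=0,\qquad \alpha=\frac{2\nu+1}{\nu+1}\in[1,2).
\end{equation}
Zhang and Gao \cite{ZG} proved that (\ref{lin}) is null controllable by $L^2$ controls if $T$ is larger than the round-trip time $T_\alpha=4\sqrt L$ of a wave, and is not if $T$ is smaller.

Our main example is the compressible Euler system for a polytropic gas under gravity. For $\gamma>1$ and $\nu=1/(\gamma-1)$, its Lagrangian form is
\begin{equation}\label{gas}
w_{tt}+\frac1{\nu+1}\,x^{-\nu}\big(x^{\nu+1}k(x)w_x^{-\gamma}\big)_x=g(w),\qquad w_x>0.
\end{equation}
Here $w$ is the position of the particle $x$, measured downwards. The density is $\rho=x^\nu/w_x$, the pressure is $k\rho^\gamma/(\nu+1)$, $\log k$ is the entropy and $g$ is gravity. The gas lies on a piston whose position is $\theta(t)$. At the free surface $x=0$, the square of the sound speed vanishes like the distance to the surface; this is called a physical vacuum. For $\gamma=2$ and $k=1$, (\ref{gas}) is the Saint-Venant system between a moving shoreline and a wave maker, and $g$ is the slope of the bottom. For constant $g$ and $k$, the linearization of (\ref{gas}) at rest is, up to scaling, (\ref{lin}) with $\alpha=1+1/\gamma$.

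The global results on (\ref{gas}) are proved under the assumption
\begin{equation}\label{A}
k\in C^\infty[0,L],\quad k>0,\quad k'\le0;\qquad g\in C^\infty(\R),\quad \inf g>0,\quad g'\ge0.
\end{equation}
The condition $k'\le0$ says that the stratification is stable or neutral. Constant $g$ and $k$ are allowed.

We call a smooth function $X$ on a compact interval \emph{admissible} if $\ddot X<g(X)$ there. The first theorem is an existence result for data of any size, given on the degenerate boundary.

\begin{theorem}\label{t1}
Assume $(\ref{A})$, and let $X$ be smooth on a compact interval $I$. The equation $(\ref{gas})$ has a solution on $[0,L]\times I$ with $w(0,\cdot)=X$ if and only if $X$ is admissible.
\end{theorem}

Our aim is to find which states can be joined, and in which times. For a solution $w$ of (\ref{eq}), set
$$a=F_p(x,t,w,w_x),\qquad \lambda=\sqrt{xa}.$$
The \emph{characteristics} of $w$ are the graphs $t=t(x)$ with $t'=\pm1/\lambda$. In the variable $r=2\sqrt x$ this is the regular equation $dt/dr=\pm a^{-1/2}$. Hence characteristics of one family do not meet, even at $x=0$, and they move by $O(\delta)$ when $w$ is changed by $\delta$ in $C^1$. A \emph{characteristic triangle} of $w$ with vertex $(L,t_0)$ is a set
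$$\Delta=\{0\le x\le L,\ t_-(x)\le t\le t_+(x)\},\qquad t_\pm'=\mp1/\lambda,\quad t_\pm(L)=t_0,$$
on which $w$ is a solution. Its \emph{base} is the compact interval $[t_-(0),t_+(0)]$.

\begin{definition}
A state $U$ of $(\ref{gas})$ is regular if there is a solution $w$ with $w[0]=U$ which is defined on a characteristic triangle with vertex $(L,0)$. We denote the base by $[-\tau_-(U),\tau_+(U)]$, and the trace $w(0,\cdot)$ on the base by $X_U$.
\end{definition}

Thus $U$ is regular if no singularity occurs in its domain of determinacy, on which a control has no influence, and this domain is bounded. Under (\ref{A}), $\tau_\pm(U)$ and $X_U$ depend only on $U$. Moreover, for each $y\in\R$ there is exactly one equilibrium $U^y$ with surface at $y$, and it is regular (Corollary \ref{dev}).

The main result of the paper is the following.

\begin{theorem}\label{t2}
Assume $(\ref{A})$. Let $U_0$ and $U_1$ be regular states of $(\ref{gas})$, let $T>0$, and set
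$$\sigma=T-\tau_+(U_0)-\tau_-(U_1),$$
$$(y_0,v_0)=(X_{U_0},\dot X_{U_0})(\tau_+(U_0)),\qquad (y_1,v_1)=(X_{U_1},\dot X_{U_1})(-\tau_-(U_1)).$$

\noindent$(1)$ Let $\sigma>0$, and let $Y$ be the unique solution of $\ddot Y=g(Y)$, $Y(0)=y_0$, $Y(\sigma)=y_1$. Then $U_0$ can be steered to $U_1$ in time $T$ if and only if
\begin{equation}\label{crit}
\dot Y(0)<v_0\quad\text{and}\quad \dot Y(\sigma)>v_1.
\end{equation}
This condition holds for all sufficiently large $T$.

\smallskip
\noindent$(2)$ Let $\sigma\le0$. Then $U_0$ can be steered to $U_1$ in time $T$ if and only if $X_{U_0}$ and $X_{U_1}(\cdot-T)$ are restrictions of one smooth function.

\smallskip
\noindent$(3)$ A state is regular if and only if it can be reached from an equilibrium and can be steered to an equilibrium. The regular states form an open subset of the states for the $C^N$ norm, where $N=\lceil\nu\rceil+12$.
\end{theorem}

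\begin{corollary}\label{c1}
Assume $(\ref{A})$ with $g$ constant. Then $(\ref{crit})$ reads
\begin{equation}\label{critc}
v_1\sigma-\tfrac12g\sigma^2<y_1-y_0<v_0\sigma+\tfrac12g\sigma^2.
\end{equation}
For $h\ne0$, the equilibrium $U^y$ can be steered to $U^{y+h}$ in time $T$ if and only if
$$T>T_*+\sqrt{2|h|/g},\qquad\text{where } T_*=2\int_0^L\frac{dx}{\lambda}\ \text{ is computed at equilibrium}.$$
If $k=1$ and the column at rest has length $\ell$, then $T_*=4\sqrt{\ell/((\gamma-1)g)}$.
\end{corollary}

We return to the general equation. Let $\bar w$ be a solution of (\ref{eq}) on $Q$. The equation is \emph{locally exactly controllable along} $\bar w$ if, for every $\eta>0$, any two states $U_0,U_1$ close enough in $C^\infty$ to $\bar w[0],\bar w[T]$ are joined by a solution $w$ on $Q$ with $\|w-\bar w\|_{C^2(Q)}<\eta$.

\begin{theorem}\label{t3}
The equation $(\ref{eq})$ is locally exactly controllable along $\bar w$ if and only if
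\begin{itemize}
\item[{\rm(R)}] the characteristic of $\bar w$ leaving $(L,0)$ reaches $x=0$ at a time $t_1<T$, and the characteristic leaving $(0,t_1)$ reaches $x=L$ strictly before the time $T$.
\end{itemize}
Under {\rm(R)}, closeness in $C^N$ with $N=\lceil\nu\rceil+12$ suffices, and $w$ can be chosen so that
$$\|w-\bar w\|_{C^2(Q)}\le C\big(\|U_0-\bar w[0]\|_{C^N}+\|U_1-\bar w[T]\|_{C^N}\big).$$
If $F$ and $\bar w$ do not depend on $t$, then {\rm(R)} means $T>2\int_0^Ldx/\lambda$.
\end{theorem}

\begin{remark}
Theorem $\ref{t3}$ applies to $(\ref{gas})$ with any smooth $g$ and any smooth $k>0$, hence to any smooth bottom, and a smooth friction term may be added to $G$. It also applies to a spherically symmetric atmosphere around a pulsating core. There $-w$ is the radius, $F=-kw^2(w^2p)^{-\gamma}/(\nu+1)$, $G=g_0w^{-2}$ and $H=-2pF/w$.
\end{remark}

\begin{remark}
All our statements, including the negative ones, concern smooth solutions. They say nothing about controls that create shocks. Nor do they decide whether $(\ref{lin})$ is controllable by $L^2$ controls in the time $T_\alpha$, a question raised in $\cite{ZG}$.
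\end{remark}

The control theory of linear degenerate wave equations was developed by Gueye \cite{Gueye}, Zhang and Gao \cite{ZG}, and Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}. Later work treats semilinear terms \cite{ZG2}, drift \cite{BFM}, bilinear controls \cite{CMU} and rapid stabilization \cite{Krstic}. In all these papers the wave speed is independent of the solution. The theory for quasilinear systems \cite{Li,LRJ} assumes that the speeds do not vanish. Coron, Glass and Wang \cite{CGW} allow a speed to vanish at the reference state, and use the return method to move it away from zero. In (\ref{eq}) both speeds vanish at $x=0$ for every solution, so this cannot be done. Away from vacuum, controllability is known between steady states of the Saint-Venant system \cite{GL} and for entropy solutions of the Euler equations \cite{Glass1,Glass2,ZLH}. With a physical vacuum, local well-posedness was proved in \cite{JM1,CS,LM}, and smooth solutions near rest on long time intervals were constructed in \cite{HLMY}. We know of no earlier exact controllability theorem, local or global, for this free boundary problem.

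Several known ideas enter the proofs. Exchanging the roles of $x$ and $t$ is the basis of the constructive method of \cite{Li,LRJ}. Petit and Rouchon \cite{PR} parametrized the motions of the linear heavy chain, which is (\ref{lin}) with $\alpha=1$, by the motion of its free end. Theorem \ref{t1} is a nonlinear form of this flatness property. On a plane beach, the hodograph transformation \cite{CG} linearizes the Saint-Venant system, and it has been used to recover non-breaking waves from shoreline data \cite{RPP,BJ}. We do not use it, since $g$ and $k$ may vary. We use instead a maximum principle for gradient variables, of a kind that goes back to \cite{Lax}; see also \cite{Chen}. Without gravity and away from vacuum, the identity (\ref{ric}) and the comparison argument for monotone entropy appear in \cite[(4.11)]{ZLH}. What we add is that the physical vacuum condition places the data in the invariant region, whatever their size, and that a solution can be started from the singular line $x=0$. The weights in Proposition \ref{fwd} follow \cite{JM2}.

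The control time in Theorem \ref{t2} can be read from the characteristics. Until the time $\tau_+(U_0)$, no signal from the piston has reached the surface. After the time $T-\tau_-(U_1)$, the motion of the surface is dictated by the target. In between, the piston can move the surface at will, with a single restriction: a gas cannot pull, so the downward acceleration of the surface is less than gravity. This restriction disappears on linearization. It is the source of the free-fall time $\sqrt{2|h|/g}$ in Corollary \ref{c1}.

Section 2 contains the uniqueness and existence results and the proof of Theorem \ref{t1}. Theorems \ref{t2} and \ref{t3} are proved in Section 3.

\section{Well-posedness of quasilinear degenerate wave equations}

We shall solve (\ref{eq}) in two directions: in $t$, starting from a state, and in $x$, starting from the trace at $x=0$. We begin with uniqueness.

\begin{lemma}\label{uniq}
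Let $w$ be a solution of $(\ref{eq})$ on a characteristic triangle $\Delta$ with vertex $(L,t_0)$ and base $I_0$. Let $\tilde w$ be a solution on $[0,L]\times I$, where $I$ is a compact interval.

\noindent$(1)$ If $t_0\in I$ and $\tilde w[t_0]=w[t_0]$, then $\tilde w=w$ on $\Delta\cap\{t\in I\}$.

\noindent$(2)$ If $I_0\subset I$ and $\tilde w(0,\cdot)=w(0,\cdot)$ on $I_0$, then $\tilde w=w$ on $\Delta$.

\noindent Also, the system $(\ref{eq})$--$(\ref{bc})$ has at most one solution on $Q$.
\end{lemma}

\pf{Proof} Put
$$d=\tilde w-w,\qquad \bar a=\int_0^1F_p(x,t,w+sd,w_x+sd_x)\,ds,\qquad e=d^2+d_t^2+x\bar a d_x^2.$$
Note that $\bar a=a$ wherever $d=d_x=0$. Subtracting the equations gives
$$\big|d_{tt}-x^{-\nu}(x^{\nu+1}\bar a d_x)_x\big|\le C(|d|+|d_t|+x|d_x|)\le C\sqrt e.$$
It follows that
\begin{align}
(x^\nu e)_t-(2x^{\nu+1}\bar a d_td_x)_x&\le Cx^\nu e,\label{u1}\\
e_x-(2d_td_x)_t&\le-(2\nu+1)\bar a d_x^2+C|d_x|\sqrt e\le Ce.\label{u2}
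\end{align}
For two solutions of (\ref{eq})--(\ref{bc}), the flux in (\ref{u1}) vanishes at $x=0$ and $x=L$. This gives the last assertion. In (1) and (2) the fluxes are controlled by
\begin{equation}\label{u3}
2\sqrt{x\bar a}\,|d_td_x|\le e.
\end{equation}

(1) We treat $t\ge t_0$; the other half is symmetric. For $0<\varepsilon<1$, let $\Delta_\varepsilon$ be the region between $t=t_0$ and the curve $t'=-(1-\varepsilon)/\lambda$, $t(L)=t_0$. By comparison and continuous dependence in the variable $r$, these regions lie in the upper half of $\Delta$, and their union is dense in it. Suppose that $d,d_t,d_x$ vanish on $\Delta_\varepsilon\cap\{t\le t^*\}$, as they do for $t^*=t_0$. For slightly later times we have $\sqrt{x\bar a}\le\lambda/(1-\varepsilon)$ on $\Delta_\varepsilon$. We integrate (\ref{u1}) over the sections $t=\mathrm{const}$ of $\Delta_\varepsilon$. By (\ref{u3}), the moving endpoint contributes with the favourable sign. Gronwall's inequality shows that $d=0$ beyond $t^*$. Hence $d=0$ on $\Delta_\varepsilon\cap\{t\in I\}$.

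(2) At $x=0$ the equation reads $w_{tt}-(\nu+1)F(0,t,w,w_x)=G(0,t,w,w_t)$. As $F_p>0$, we get $d_x(0,\cdot)=0$ on $I_0$. Now let $\Delta_\varepsilon$ be the region between the two curves $t'=\mp(1+\varepsilon)/\lambda$ issued from the points $(0,t_\pm(0))$, up to their intersection. These regions lie in $\Delta$, and their union is dense in it. Suppose that $d,d_t,d_x$ vanish on $\Delta_\varepsilon\cap\{x\le x^*\}$, as they do for $x^*=0$. For slightly larger $x$ we have $1/\sqrt{x\bar a}\le(1+\varepsilon)/\lambda$. We integrate (\ref{u2}) over the sections $x=\mathrm{const}$, use (\ref{u3}) at both endpoints, and conclude as before. \eop

The two existence results are stated for equations in the following normal form.
\begin{itemize}
\item[(N)] $\mathcal O=\R^2$. The functions $F,G,H$ are periodic in $t$, so that $t$ lies in a circle $\TT$. The functions $F_w$, $F_p$ and $1/F_p$ are bounded, and $G$ and $H$ have compact support.
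\end{itemize}
We set $\iota=0$ if $F$, $G$ and $H$ vanish for $w=v=p=0$, and $\iota=1$ otherwise.

\begin{proposition}\label{side}
Assume {\rm(N)}. For every $X\in C^\infty(\TT)$ there are $x_0>0$ and a solution of $(\ref{eq})$ on $[0,x_0]\times\TT$ with $w(0,\cdot)=X$. If $\iota=0$, there are $\varepsilon,C>0$ such that, for $\|X\|_{H^5}\le\varepsilon$, one can take $x_0=L$ and
$$\|w\|_{C^2}\le C\|X\|_{H^5}.$$
In this case $w$ stays bounded in $C^\infty$ when $X$ does.
\end{proposition}

\pf{Proof} {\it Step 1. Approximation.} Let $p=P(x,t,w,q)$ be the inverse of $q=F(x,t,w,p)$. The function $P$ is smooth and globally Lipschitz in $(w,q)$, and $P_q$ lies between two positive constants. We regard $H$ as a function of $(x,t,w,v,q)$; it still has compact support. The equation becomes
\begin{equation}\label{s1}
w_x=P,\qquad xq_x+(\nu+1)q=w_{tt}-G-xH.
\end{equation}
With $t$ omitted, its integral form is
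\begin{equation}\label{s2}
w(x)=X+\int_0^xP\,ds,\qquad q(x)=\int_0^1s^\nu(w_{tt}-G)(sx)\,ds-x^{-\nu-1}\int_0^xs^{\nu+1}H(s)\,ds.
\end{equation}
Differentiating the second formula, we obtain
\begin{equation}\label{s3}
q_x(x)=\int_0^1s^{\nu+1}\big((w_{tt}-G)_x+(\nu+1)H\big)(sx)\,ds-H(x).
\end{equation}
Suppose that a solution of (\ref{s2}) is continuous in $x$ with values in every $H^n(\TT)$. Using $w_x=P$ and (\ref{s3}) in turn, we see that it is smooth up to $x=0$.

Let $\Pi_m$ be the Fourier projection onto trigonometric polynomials of degree at most $m$. Replace $X,P,G,H$ in (\ref{s2}) by their projections. For given $q$, the first equation is a globally Lipschitz ordinary differential equation for $w$. The second then has the form $q=\mathcal Tq$, with $|\mathcal Tq-\mathcal T\tilde q|(x)\le C_m\int_0^x|q-\tilde q|\,ds$. Picard iteration gives a solution on $[0,L]$, and it is smooth. We denote it again by $(w,q)$.

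\smallskip
{\it Step 2. Low-order bounds.} In this proof $\partial=\partial_t$, $\|\cdot\|_n$ is the norm of $H^n(\TT)$, and $b=P_q(x,t,w,q)$. For $n\ge4$ set
$$E_n(x)=\|w\|_{n+1}^2+x\sum_{j\le n}\int_\TT b\,|\partial^jq|^2dt,\qquad M(x)=\max_{[0,x]}E_4.$$
We write $\Lambda$ for constants that depend on $n$ and on an upper bound for $M(x)$, but not on $m$. We use Moser's inequalities \cite[Chapter 2]{Majda}. The first says that a smooth function of $(x,t,u)$ has $H^n$ norm at most $C(\|u\|_{L^\infty})(1+\|u\|_n)$, and that the $1$ can be dropped if the function vanishes for $u=0$. The second says that, for $j\geq1$,
$$\|[\partial^j,b]u\|_0\le C\big(\|\partial b\|_{L^\infty}\|u\|_{j-1}+\|b\|_j\|u\|_{L^\infty}\big).$$

Since $G$ and $H$ have bounded derivatives,
$$\|G\|_1+x\|H\|_1\le C(\iota+\|w\|_2+x\|q\|_1)\le C(\iota+M^{1/2}).$$
By (\ref{s2}), $\|q\|_1\le C(\iota+M^{1/2})$, so $q$ is bounded. We now apply Moser's inequality successively in the formula for $q$, in $w_x=\Pi_mP$ and in (\ref{s3}). This gives
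\begin{equation}\label{s4}
\|q\|_3+\|w_x\|_3+\|q_x\|_1\le\Lambda(\iota+M^{1/2}).
\end{equation}
In particular, $q_t$ and the total derivatives $b_t$ and $b_x$ are bounded by $\Lambda$.

\smallskip
{\it Step 3. The energy inequality.} For $j\le n$ write $\partial^jP=b\,\partial^jq+R_j$. Then
$$\partial R_j=\partial^j(P_t+P_ww_t)+[\partial^j,b]q_t-b_t\,\partial^jq,$$
where $P_t$ and $P_w$ are partial derivatives. Since $\|q_t\|_{L^\infty}\le\min(\Lambda,C\|q\|_n)$, Moser's inequalities give
$$\|P\|_0+\|\partial R_j\|_0\le\Lambda(\iota+E_n^{1/2}+\|q\|_n),\qquad \|G+xH\|_n\le\Lambda(\iota+E_n^{1/2}).$$
The projected form of (\ref{s1}) and one integration by parts in $t$ yield
\begin{align*}
\frac d{dx}\int_\TT\big(|\partial^{j+1}w|^2+xb|\partial^jq|^2\big)dt
={}&-(2\nu+1)\int_\TT b|\partial^jq|^2dt+\int_\TT xb_x|\partial^jq|^2dt\\
&+2\int_\TT\partial^{j+1}w\,\partial R_j\,dt-2\int_\TT b\,\partial^jq\,\partial^j\Pi_m(G+xH)\,dt.
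\end{align*}
Here the projection in front of $P$ has disappeared because $w$ is a trigonometric polynomial, and the two terms containing $\partial^{j+2}w$ have cancelled. After summation over $j$, the first term on the right absorbs all terms that are linear in $\|q\|_n$. Therefore
\begin{equation}\label{s5}
E_n'\le\Lambda(\iota+E_n),\qquad E_n(0)\le\|X\|_{n+1}^2.
\end{equation}

\smallskip
{\it Step 4. Conclusion.} By (\ref{s5}) with $n=4$ and a continuity argument, $M\le\|X\|_5^2+1$ on an interval $[0,x_0]$ independent of $m$. If $\iota=0$ and $\|X\|_5$ is small, the same argument gives $x_0=L$ and $M\le C\|X\|_5^2$. On $[0,x_0]$, (\ref{s5}) then bounds every $E_n$. By (\ref{s2}) and (\ref{s3}), the functions $w,q,w_x,q_x$ are bounded in every $H^n(\TT)$, uniformly in $x$ and $m$. A subsequence converges to a solution of (\ref{s2}), which is smooth. The $C^2$ estimate follows from (\ref{s4}) and $w_{xx}=P_x+P_ww_x+bq_x$. Boundedness in $C^\infty$ follows from (\ref{s5}) and repeated differentiation of (\ref{s2}). \eop

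In the next result no condition is imposed at $x=L$.

\begin{proposition}\label{fwd}
Assume {\rm(N)} with $\iota=0$. Let $I$ be a compact interval, $t_0\in I$ and $N=\lceil\nu\rceil+12$. There are $\varepsilon,C>0$ such that, for every state $U$ with $\|U\|_{C^N}\le\varepsilon$, the equation $(\ref{eq})$ has a solution on $[0,L]\times I$ with $w[t_0]=U$ and $\|w\|_{C^5}\le C\|U\|_{C^N}$.
\end{proposition}

\pf{Proof} {\it Step 1. A second degenerate endpoint.} In this proof $\partial=\partial_x$, integrals are over $(0,2L)$, and
$$\omega=x(2L-x),\qquad \cD_jf=\omega^{-\nu-j}\partial(\omega^{\nu+j+1}f)=\omega\,\partial f+(\nu+j+1)\omega'f.$$
By induction on $j$,
\begin{equation}\label{f1}
\partial^j\cD_0f=\cD_j\partial^jf-c_j\partial^{j-1}f,\qquad c_j=j(j+2\nu+1).
\end{equation}
Put $\hat F=F/(2L-x)$ and $K=G+xH+\nu x\hat F$. For $x\le L$ the equation is
\begin{equation}\label{f2}
w_{tt}=\cD_0\hat F+K.
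\end{equation}
Only small values of $V=(w,w_t,w_x)$ will occur. For such values we extend $\hat F$ and $K$ smoothly to $x\in[0,2L]$. We do this so that both vanish for $V=0$, $\hat F_p$ has a positive lower bound, and $K=0$ near $x=2L$. Then $K_p=O(\omega)$. We extend $U$ smoothly as well, with a comparable $C^N$ norm. It suffices to solve (\ref{f2}) on $[0,2L]\times I$.

\smallskip
{\it Step 2. Approximation.} Set $(f,u)_j=\int\omega^{\nu+j}\partial^jf\,\partial^ju\,dx$ and $|f|_j^2=(f,f)_j$. Let $\Phi_i$ be the orthogonal (Gegenbauer) polynomials for $(\cdot,\cdot)_0$. They satisfy $-\cD_0\partial\Phi_i=c_i\Phi_i$. By (\ref{f1}) and integration by parts,
$$(f,\Phi_i)_{j+1}=(c_i-c_j)(f,\Phi_i)_j.$$
Hence the $(\cdot,\cdot)_0$-orthogonal projection $\Pi_m$ onto polynomials of degree at most $m$ is orthogonal for all the forms $(\cdot,\cdot)_j$ at once.

Let $w$ solve the ordinary differential system $w_{tt}=\Pi_m(\cD_0\hat F+K)$, $w[t_0]=\Pi_mU$. Write $\hat a=\hat F_p$ and $\partial^j\hat F=\hat a\,\partial^{j+1}w+R_j$. Pairing the system with $w_t$ in $(\cdot,\cdot)_j$ gives
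\begin{equation}\label{f3}
\frac d{dt}\Big(|w_t|_j^2+\int\omega^{\nu+j+1}\hat a|\partial^{j+1}w|^2\Big)=\int\omega^{\nu+j+1}\hat a_t|\partial^{j+1}w|^2+2\int\omega^{\nu+j}S_j\,\partial^jw_t,
\end{equation}
where $S_j=\cD_jR_j-c_j\partial^{j-1}\hat F+\partial^jK$. Let $E_n$ be $|w|_0^2$ plus the quantities differentiated in (\ref{f3}) for $j=0$ and $j=n$.

\smallskip
{\it Step 3. Weighted estimates.} For $s\ge0$ we have Hardy's inequality and an elementary pointwise bound:
$$\int\omega^sf^2\le C\int\omega^{s+2}|\partial f|^2+C\int_{L/2}^{3L/2}f^2,\qquad \sup\omega^sf^2\le C\int\omega^s(f^2+|\partial f|^2).$$
We iterate the first inequality and interpolate on $[L/2,3L/2]$. This gives
$$\int\omega^{(\nu+2i-n)_+}|\partial^if|^2\le C(|f|_0^2+|f|_n^2),\qquad i\le n.$$
Consequently $E_{n-1}\le CE_n$, and
\begin{align}
\int\omega^{(\nu+1+2i-n)_+}|\partial^iV|^2&\le CE_n &&(i\le n),\label{f4}\\
\sup\omega^{(\nu+4+2i-n)_+}|\partial^iV|^2&\le CE_{n-1}&&(i\le n-2).\label{f5}
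\end{align}
Let $n\ge N-1$, so that $n\geq\nu+11$. We claim that, as long as $V$ is small,
\begin{equation}\label{f6}
|\dot E_n|\le\Lambda E_n,
\end{equation}
where $\Lambda$ depends on $n$ and on an upper bound for $E_{n-1}$, but not on $m$.

By (\ref{f5}), $V$ and $\partial V$ are bounded. Thus $|\hat a_t|\le\Lambda$ and $|S_0|\le\Lambda(|V|+|\partial V|)$. It remains to prove that $\int\omega^{\nu+n}S_n^2\le\Lambda E_n$. We expand $S_n$ by the chain rule, using $\partial^nw=\partial^{n-1}w_x$ and $K_p=O(\omega)$. Apart from terms $O(|V|+|\partial^nw_t|)$, which cause no difficulty, we obtain products
$$\varphi\,\partial^{i_1}V\cdots\partial^{i_J}V,\qquad i_1\ge\dots\ge i_J\ge1,\quad i_1\le n,\quad i_1+\dots+i_J\le n+1.$$
Here $\varphi$ is bounded, and $\varphi=O(\omega)$ if $i_1=n$. We estimate the first derivative factor by (\ref{f4}). For $l\ge2$ we have $i_l\le(n+1)/2\le n-2$, and we use (\ref{f5}). The exponents of $\omega$ that are needed are
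$$e_1=(\nu+1+2i_1-n)_+,\qquad e_l=(\nu+4+2i_l-n)_+\quad(l\ge2).$$
We must check that $\sum e_l\le\nu+n$ if $i_1<n$, and that $\sum e_l\le\nu+n+2$ if $i_1=n$. This is clear if $e_l=0$ for all $l\ge2$. If the only positive exponent has $l\ge2$, it is at most $\nu+5$. If at least two exponents are positive, then
$$\sum e_l\le2(n+1)-2(n-\nu-4)=2\nu+10\le\nu+n.$$
This proves (\ref{f6}).

\smallskip
{\it Step 4. Conclusion.} The projection $\Pi_m$ does not increase any $|\cdot|_j$. Hence $V$ is small at the time $t_0$, and $E_n(t_0)\le C_n\|U\|_{C^{n+1}}^2$. For small $\varepsilon$, (\ref{f6}) and a continuity argument give $E_{N-1}\le C\|U\|_{C^N}^2$ on $I$, and $V$ stays small. By (\ref{f6}) and induction on $n$, every $E_n$ is bounded on $I$, uniformly in $m$. Thus all $x$-derivatives of $w$, $w_t$ and $w_{tt}$ are uniformly bounded. A subsequence converges to a solution of (\ref{f2}), and the equation shows that it is smooth in $t$ as well. By (\ref{f5}) with $n=N$, we have $|\partial^iV|\le C\|U\|_{C^N}$ for $i\le4$. The remaining derivatives of order at most five are bounded through (\ref{f2}). \eop

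We can now solve the gas equation from the vacuum boundary for large data.

\pf{Proof of Theorem \ref{t1}} At $x=0$, (\ref{gas}) reads $g(X)-\ddot X=k(0)w_x^{-\gamma}$. So admissibility is necessary. Suppose that $X$ is admissible.

\smallskip
{\it Step 1. A solution near the vacuum.} Extend $X$ from $I$ to a smooth function on a long circle $\TT$. Independently, extend $g(X)-\ddot X$ from $I$ to a smooth positive function $B_0$ on $\TT$. Then $f=B_0+\ddot X-g(X)$ vanishes on $I$. It is enough to solve, on $[0,L]\times\TT$,
\begin{equation}\label{g1}
w_{tt}+\beta+\frac{x\beta_x}{\nu+1}=g(w)+f(t),\qquad\beta=kw_x^{-\gamma},\qquad w(0,\cdot)=X.
\end{equation}
Modify $-p^{-\gamma}$ outside a neighbourhood of the range of $(k(0)/B_0)^{1/\gamma}$, so that its derivative lies between two positive constants on $\R$. Cut off $g(w)+f(t)$, as a function of $(w,v)$, outside a neighbourhood of the range of $(X,\dot X)$. The modified equation satisfies (N). Its solution from Proposition \ref{side} has $w_x(0,\cdot)=(k(0)/B_0)^{1/\gamma}$, and so it solves (\ref{g1}) for small $x$.

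For $x>0$, (\ref{g1}) is a symmetric hyperbolic system for $(w,u,p)=(w,w_t,w_x)$, with $x$ as the evolution variable:
\begin{equation}\label{g2}
w_x=p,\qquad u_x=p_t,\qquad \lambda^2p_x=u_t+\Big(k+\frac{xk'}{\nu+1}\Big)p^{-\gamma}-g(w)-f,
\end{equation}
where $\lambda^2=(\gamma-1)xkp^{-\gamma-1}$. This system preserves the relation $u=w_t$. By the standard continuation principle \cite[Chapter 2]{Majda}, a smooth solution continues as long as $(w,u,p)$ stays in a compact subset of $\{p>0\}$ and its first derivatives stay bounded. It therefore suffices to prove such bounds, near $x_*$, for a solution on $[0,x_*)\times\TT$ with $0<x_*\le L$.

\smallskip
{\it Step 2. Gradient variables.} Set
$$\cP=\frac{x^{\nu+1}\beta}{\nu+1},\qquad Z=x^\nu\lambda,\qquad B=g(w)+f-w_{tt},\qquad D=\lambda w_{xt}.$$
Since $\gamma/(\nu+1)=\gamma-1$, the pressure $\cP$ satisfies $\cP_x=x^\nu B$ and $\cP_t=-ZD$. In particular,
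\begin{equation}\label{g3}
\beta(x,t)=(\nu+1)\int_0^1s^\nu B(sx,t)\,ds.
\end{equation}
Moreover, $Z^2$ is a constant multiple of $k^{-1/\gamma}\cP^{(\gamma+1)/\gamma}$. For $x>0$ it follows that
$$\frac{Z_x}Z=\kappa B+\mu,\qquad\frac{\lambda_t}\lambda=\frac{Z_t}Z=-\kappa\lambda D,\qquad\text{where}\quad\kappa=\frac{2\nu+1}{2x\beta}>0,\quad\mu=-\frac{k'}{2\gamma k}\ge0.$$
The relations $\cP_{xt}=\cP_{tx}$ and $B_x=g'(w)w_x-(D/\lambda)_t$ become
$$D_x+\lambda^{-1}B_t=-(\kappa B+\mu)D,\qquad B_x+\lambda^{-1}D_t=g'(w)w_x-\kappa D^2.$$
Hence $A_\pm=B\pm D$ satisfy
\begin{equation}\label{ric}
(\partial_x\pm\lambda^{-1}\partial_t)A_\pm=g'(w)w_x+\tfrac12(\kappa A_\pm+\mu)(A_\mp-A_\pm).
\end{equation}
As $\lambda$ vanishes at the vacuum, $A_+=A_-=B_0>0$ at $x=0$.

\smallskip
{\it Step 3. The maximum principle.} Let $\underline A(x)$ and $\overline A(x)$ be the minimum and the maximum of $A_\pm(x,t)$ over $t\in\TT$ and both signs. These functions are continuous on $[0,x_*)$ and locally Lipschitz on $(0,x_*)$. Where the minimum is attained, we have $\partial_tA_\pm=0$ and $A_\mp\ge A_\pm$. By (\ref{ric}) and (\ref{A}), $\underline A'\ge0$ almost everywhere, as long as $\underline A>0$. Therefore $\underline A\ge b_0:=\min B_0$ on $[0,x_*)$.

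Thus $B\ge b_0$, and (\ref{g3}) gives $\beta\ge b_0$. Hence $w_x\le(k(0)/b_0)^{1/\gamma}$, and both $w$ and $g'(w)w_x$ are bounded. Where the maximum is attained, the last term in (\ref{ric}) is nonpositive. So $\overline A'\le C$ almost everywhere, and $B$ and $D$ are bounded. By (\ref{g3}), $\beta$ is bounded above, so $w_x$ has a positive lower bound.

Now $u_t=g(w)+f-B$ is bounded, and so is $u$, which has mean zero in $t$. Also, $p_t=D/\lambda$ is bounded for $x\ge x_*/2$. The $x$-derivatives are bounded there by (\ref{g2}). These are the required bounds, so the solution extends smoothly up to $x=L$. \eop

\begin{corollary}\label{dev}
Assume $(\ref{A})$. For a regular state, the triangle and the solution on it are unique. This solution extends to a solution on $[0,L]\times I$, where $I$ contains the base in its interior. For each $y\in\R$ there is exactly one equilibrium $U^y$ with surface at $y$. It is regular, $X_{U^y}=y$, and $\tau_\pm(U^y)=\int_0^Ldx/\lambda$.
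\end{corollary}

\pf{Proof} The trace of a solution on a triangle is admissible, and it has an admissible extension to a slightly larger interval $I$. Theorem \ref{t1} and Lemma \ref{uniq}(2) give the extension $W$. By Lemma \ref{uniq}(1), any other solution on a triangle with the same state agrees with $W$ for $t\in I$. The sides of its triangle are then characteristics of $W$, so the two triangles coincide.

Next take $X=y$, $B_0=g(y)$ and $f=0$ in the preceding proof. The resulting periodic solution has the same trace as each of its time translates. By Lemma \ref{uniq}(2), it is stationary, and no other stationary solution has this trace. The remaining assertions are immediate. \eop

\begin{remark}
Let $k=1$ and let $g$ be constant. The state $(y+J_0x,\ v+J_1x)$, with $J_0>0$, generates the solution
$$w=X(t)+(J_0+J_1t)x,\qquad\ddot X=g-(J_0+J_1t)^{-\gamma}.$$
Its characteristics satisfy $|dr/dt|=\sqrt{\gamma-1}\,(J_0+J_1t)^{-(\gamma+1)/2}$. In the time direction in which the gas contracts, the characteristic from $(L,0)$ reaches $x=0$ before the collapse. In the other direction it does so if and only if
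$$(\gamma-1)LJ_0^{\gamma-1}J_1^2<1.$$
By Lemma $\ref{uniq}(1)$, the state is regular exactly when this inequality holds. So regular states may have arbitrarily large density and velocity, and not every state is regular.
\end{remark}

\section{Controllability of quasilinear degenerate wave equations}

The control problem for the gas reduces to a problem about one function of time.

\begin{proposition}\label{red}
Assume $(\ref{A})$, and let $U_0,U_1$ be regular. Then $U_0$ can be steered to $U_1$ in time $T$ if and only if $X_{U_0}$ and $X_{U_1}(\cdot-T)$ have a common admissible extension.
\end{proposition}

\pf{Proof} Let $w^0$ be the solution generated by $U_0$ on its triangle $\Delta^0$. Let $w^1$ and $\Delta^1$ be those of $U_1$, translated in time by $T$.

If $X$ is a common admissible extension, Theorem \ref{t1} gives a solution $w$ with trace $X$. By Lemma \ref{uniq}(2), $w=w^j$ on $\Delta^j$ for $j=0,1$. Thus $w[0]=U_0$ and $w[T]=U_1$, and $\theta=w(L,\cdot)$ is the required control.

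Conversely, let $w$ be a solution on $Q$ that joins $U_0$ to $U_1$. Continue it for $t\le0$ and for $t\ge T$ by the extensions of $w^0$ and $w^1$ from Corollary \ref{dev}. Through the equation, a state determines all time derivatives. So the result is a smooth solution $W$ on $[0,L]\times I$, where $I=[-\tau_-(U_0),T+\tau_+(U_1)]$. By Lemma \ref{uniq}(1), $W=w^j$ on $\Delta^j\cap\{t\in I\}$. Characteristics of one family do not meet. Hence the upper side of $\Delta^0$ stays below that of $\Delta^1$, and the lower side of $\Delta^1$ stays above that of $\Delta^0$. Both bases therefore lie in $I$, and $W(0,\cdot)$ is a common admissible extension. \eop

\begin{lemma}\label{join}
Let $g'\ge0$ and $\sigma>0$. Let $X^0$ be admissible on an interval that ends at $0$, and $X^1$ on an interval that begins at $\sigma$. Put $(y_0,v_0)=(X^0,\dot X^0)(0)$ and $(y_1,v_1)=(X^1,\dot X^1)(\sigma)$. Then the problem $\ddot Y=g(Y)$, $Y(0)=y_0$, $Y(\sigma)=y_1$ has a unique solution. The curves $X^0$ and $X^1$ have a common admissible extension if and only if $(\ref{crit})$ holds.
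\end{lemma}

\pf{Proof} Let $\Gamma'=g$. The functional $\int_0^\sigma(\frac12\dot Y^2+\Gamma(Y))dt$ is strictly convex and coercive on the $H^1$ functions with the given endpoint values. This gives the existence and uniqueness of $Y$.

Let $X$ be a common admissible extension, and put $z=X-Y$. On $[0,\sigma]$ we have $-\ddot z+c(t)z>0$, where $c=\int_0^1g'(Y+sz)ds\ge0$. Also $z(0)=z(\sigma)=0$. By the maximum principle, $z\ge0$. At both endpoints $\ddot z<0$, so $\dot z$ cannot vanish there. Hence $\dot z(0)>0>\dot z(\sigma)$, which is (\ref{crit}).

Conversely, assume (\ref{crit}), and extend $X^0$ and $X^1$ admissibly a little way into $(0,\sigma)$. For $\varepsilon>0$ let
$$Y_\varepsilon=Y+\varepsilon\big(1+t(\sigma-t)\big).$$
This curve is admissible on $[0,\sigma]$, since $\ddot Y_\varepsilon=g(Y)-2\varepsilon<g(Y_\varepsilon)$. Fix a small $\varepsilon$. By the implicit function theorem, $Y_\varepsilon$ meets $X^0$ at a time $s_0>0$ near $0$, where $\dot Y_\varepsilon<\dot X^0$. It meets $X^1$ at a time $s_1<\sigma$ near $\sigma$, where $\dot X^1<\dot Y_\varepsilon$.

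Let $W$ equal $X^0$ before $s_0$, $Y_\varepsilon$ on $[s_0,s_1]$, and $X^1$ after $s_1$. Both jumps of $\dot W$ are negative. Thus $\ddot W\le g(W)-c_0$ in the sense of distributions, for some $c_0>0$. Take $\zeta\in C_0^\infty(0,\sigma)$ equal to $1$ near $s_0$ and $s_1$, and a nonnegative mollifier $\varrho_\delta$. Put $X=W+\zeta(\varrho_\delta*W-W)$. In fixed neighbourhoods of $s_0$ and $s_1$ we have, for small $\delta$,
$$\ddot X\le\varrho_\delta*g(W)-c_0<g(X).$$
Outside these neighbourhoods $X\to W$ in $C^2$. So $X$ is a common admissible extension for small $\delta$. \eop

To work near a given solution, we put the equation for the difference in normal form.

\begin{lemma}\label{norm}
Let $\bar w$ be a solution of $(\ref{eq})$ on $[0,L]\times I$, with $I$ compact. There are $\eta_0,c>0$ such that, for every sufficiently large period, some equation of the form $(\ref{eq})$ has the following properties. It satisfies {\rm(N)} with this period, with $\iota=0$ and with $F_p\ge c$. A smooth function $z$ on $[0,L]\times I$ with $\|z\|_{C^1}<\eta_0$ solves it if and only if $\bar w+z$ solves the original equation. In that case $z$ and $\bar w+z$ have the same characteristics.
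\end{lemma}

\pf{Proof} Extend $\bar w$ smoothly to a slightly larger time interval $I'$. For small $(z,p)$ put
$$\tilde F(x,t,z,p)=F(x,t,\bar w+z,\bar w_x+p)-F(x,t,\bar w,\bar w_x),$$
and define $\tilde G$ and $\tilde H$ in the same way. Cut off $\tilde G$ and $\tilde H$ outside a small neighbourhood of the origin. Let $F^0$ be the linear part of $\tilde F$ in $(z,p)$. Replace $\tilde F$ by $F^0+\zeta(z/\delta,p/\delta)(\tilde F-F^0)$, where $\zeta$ is a cut-off function equal to $1$ near the origin. The $p$-derivative of this function is $F^0_p+O(\delta)$, so it has a positive lower bound for small $\delta$. Finally, replace $t$ by a smooth periodic function with values in $I'$ which equals $t$ on $I$. \eop

\pf{Proof of Theorem \ref{t2}} (1) The domains of $X_{U_0}$ and $X_{U_1}(\cdot-T)$ are separated by a gap of length $\sigma$. The criterion follows from Proposition \ref{red} and Lemma \ref{join}. With $g_0=\inf g>0$, we have $\ddot Y\ge g_0$, and so
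$$\dot Y(0)\le\frac{y_1-y_0}\sigma-\frac{g_0\sigma}2,\qquad \dot Y(\sigma)\ge\frac{y_1-y_0}\sigma+\frac{g_0\sigma}2.$$
Hence (\ref{crit}) holds for all large $\sigma$.

(2) The two domains now intersect, and their union is an interval. A common smooth extension is automatically admissible on this interval. So the assertion follows from Proposition \ref{red}.

(3) Equilibria are regular. By (1), a regular state can be joined to any equilibrium in both directions. Conversely, suppose that $U$ can be reached from one equilibrium and steered to another. Concatenation gives a solution on $[0,L]\times\R$ with $w[0]=U$ which is stationary for large $|t|$. Its coefficient $a$ lies between two positive constants. So both characteristics from $(L,0)$ reach $x=0$, and $U$ is regular.

For openness, let $W$ be the extension to $[0,L]\times I$ that Corollary \ref{dev} attaches to a regular state $U$. By Lemma \ref{norm} and Proposition \ref{fwd}, every state close to $U$ in $C^N$ is taken at $t=0$ by a solution on $[0,L]\times I$ that is close to $W$ in $C^1$. The characteristics of this solution from $(L,0)$ still reach $x=0$ within $I$. \eop

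\pf{Proof of Corollary \ref{c1}} For constant $g$, the two inequalities for $\dot Y$ in the last proof are equalities. This gives (\ref{critc}). The equilibria are $w=y+\int_0^x(k/g)^{1/\gamma}ds$. They all have the same $\lambda$, and so $\tau_\pm=T_*/2$. If $T\le T_*$, the transfer is impossible by Theorem \ref{t2}(2), since the two traces are different constants. If $\sigma=T-T_*>0$, then (\ref{critc}) becomes $|h|<g\sigma^2/2$. For $k=1$ we have $\ell=Lg^{-1/\gamma}$ and $\lambda^2=(\gamma-1)xg^{1+1/\gamma}$, which gives the value of $T_*$. \eop

\begin{remark}
The set of control times need not be an interval. For constant $g$, adding an affine function of $t$ to $w$ preserves $(\ref{gas})$, so the pairs $(y_j,v_j)$ can take any values. If $g=2$, $y_1-y_0=-2$, $v_0=-3$ and $v_1=-7/2$, then a number $\sigma>0$ satisfies $(\ref{critc})$ exactly when $\sigma\in(1/2,1)\cup(2,\infty)$.
\end{remark}

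\pf{Proof of Theorem \ref{t3}} Apply Lemma \ref{norm} with $I=[0,T]$. Put $S=2\sqrt{L/c}$, and choose the period larger than $T+2S+2$. We work with the new equation for $z=w-\bar w$, and we measure states from $\bar w[0]$ and $\bar w[T]$. Any characteristic crosses $[0,L]$ in a time at most $S$.

Consider the triangles of the zero solution with vertices $(L,0)$ and $(L,T)$. Let $t_1>0$ be the upper end of the base of the first, and $t_2<T$ the lower end of the base of the second. The lower side of the second triangle joins $(0,t_2)$ to $(L,T)$. Since characteristics of one family do not meet, (R) is equivalent to $t_1<t_2$.

\smallskip
{\it Sufficiency.} Let $t_1<t_2$ and $\vartheta=(t_2-t_1)/3$. Suppose that $\varepsilon=\|U_0\|_{C^N}+\|U_1\|_{C^N}$ is small. Proposition \ref{fwd} gives solutions $z^0,z^1$ on $[0,L]\times[-S-1,T+S+1]$ with
$$z^0[0]=U_0,\qquad z^1[T]=U_1,\qquad\|z^0\|_{C^5}+\|z^1\|_{C^5}\le C\varepsilon.$$
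The triangle $\Delta^0$ of $z^0$ with vertex $(L,0)$ has its base in $[-S,t_1+\vartheta]$. The triangle $\Delta^1$ of $z^1$ with vertex $(L,T)$ has its base in $[t_2-\vartheta,T+S]$. Fix $\chi_0,\chi_1\in C_0^\infty(-S-1,T+S+1)$ with disjoint supports, equal to $1$ on the first and the second of these intervals respectively. Set
$$X=\chi_0z^0(0,\cdot)+\chi_1z^1(0,\cdot),$$
and extend it periodically. Then $\|X\|_{H^5}\le C\varepsilon$. Proposition \ref{side} gives a solution $z$ on $[0,L]\times\TT$ with trace $X$ and $\|z\|_{C^2}\le C\varepsilon$. By Lemma \ref{uniq}(2), $z=z^j$ on $\Delta^j$. Hence $z[0]=U_0$ and $z[T]=U_1$. For small $\varepsilon$, the function $\bar w+z$ solves the original equation on $Q$ and satisfies the stated estimate.

\smallskip
{\it Necessity.} Let $t_1\ge t_2$, and fix $t_*\in[t_2,t_1]\cap(0,T)$. For small $\delta>0$, let $z^\delta$ be the solution from Proposition \ref{side} with the constant trace $\delta$. The family $z^\delta$ is bounded in $C^\infty$, and $\|z^\delta\|_{C^2}\le C\delta$. By interpolation, $z^\delta[0]\to0$ in $C^\infty$. The triangle of $z^\delta$ with vertex $(L,0)$ has a base that contains $[0,t_1-C_1\delta]$, with $C_1$ independent of $\delta$.

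Suppose that a solution $z$ on $Q$ satisfies $z[0]=z^\delta[0]$, $z[T]=0$ and $\|z\|_{C^2}<\eta_0$. We apply Lemma \ref{uniq}(1) once to $z^\delta$ and once to the zero solution. This gives
$$z(0,t_*-C_1\delta)=\delta,\qquad z(0,t)=0\quad\text{for }t_*\le t\le T.$$
Taylor's formula at $t_*$ yields $\delta\le\frac12\eta_0C_1^2\delta^2$, which is false for small $\delta$. So the equation is not locally exactly controllable along $\bar w$. \eop

\begin{thebibliography}{99}
\small

\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, {\it SIAM J. Control Optim.} 55 (2017), 2052--2087.

\bibitem{BJ} O. Bobrovnikov, M. Jones, S. Prasanna, J. Smith, A. Rybkin and E. Pelinovsky, Reconstruction of the non-linear wave at a buoy from shoreline data and applications to the tsunami inverse problem for piece-wise sloping bathymetry, arXiv:2510.14177.

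\bibitem{BFM} I. Boutaayamou, G. Fragnelli and D. Mugnai, Boundary controllability for a degenerate wave equation in non divergence form with drift, arXiv:2109.12531.

\bibitem{CMU} P. Cannarsa, P. Martinez and C. Urbani, Bilinear control of a degenerate hyperbolic equation, arXiv:2112.00636.

\bibitem{CG} G. F. Carrier and H. P. Greenspan, Water waves of finite amplitude on a sloping beach, {\it J. Fluid Mech.} 4 (1958), 97--109.

\bibitem{Chen} G. Chen, Optimal time-dependent lower bound on density for classical solutions of 1-D compressible Euler equations, {\it Indiana Univ. Math. J.} 66 (2017), 725--740.

\bibitem{CGW} J.-M. Coron, O. Glass and Z. Wang, Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed, {\it SIAM J. Control Optim.} 48 (2009), 3105--3122.

\bibitem{CS} D. Coutand and S. Shkoller, Well-posedness in smooth function spaces for moving-boundary 1-D compressible Euler equations in physical vacuum, {\it Comm. Pure Appl. Math.} 64 (2011), 328--366.

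\bibitem{Glass1} O. Glass, On the controllability of the 1-D isentropic Euler equation, {\it J. Eur. Math. Soc.} 9 (2007), 427--486.

\bibitem{Glass2} O. Glass, On the controllability of the non-isentropic 1-D Euler equation, {\it J. Differential Equations} 257 (2014), 638--719.

\bibitem{Gueye} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, {\it SIAM J. Control Optim.} 52 (2014), 2037--2054.

\bibitem{GL} M. Gugat and G. Leugering, Global boundary controllability of the de St. Venant equations between steady states, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003), 1--11.

\bibitem{HLMY} C.-H. Hsu, S.-S. Lin, T. Makino and C.-R. Yang, An application of Nash--Moser theorem to smooth solutions of one-dimensional compressible Euler equation with gravity, arXiv:1208.3732.

\bibitem{JM1} J. Jang and N. Masmoudi, Well-posedness for compressible Euler equations with physical vacuum singularity, {\it Comm. Pure Appl. Math.} 62 (2009), 1327--1385.

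\bibitem{JM2} J. Jang and N. Masmoudi, Well-posedness of compressible Euler equations in a physical vacuum, {\it Comm. Pure Appl. Math.} 68 (2015), 61--111.

\bibitem{Krstic} M. Krstic, The heavy chain PDE: rapid stabilization by backstepping, arXiv:2609.14947.

\bibitem{LM} D. Lannes and G. M\'etivier, The shoreline problem for the one-dimensional shallow water and Green--Naghdi equations, arXiv:1710.03651.

\bibitem{Lax} P. D. Lax, Development of singularities of solutions of nonlinear hyperbolic partial differential equations, {\it J. Math. Phys.} 5 (1964), 611--613.

\bibitem{Li} T. Li, {\it Controllability and Observability for Quasilinear Hyperbolic Systems}, AIMS, 2010.

\bibitem{LRJ} T. Li, B. Rao and Y. Jin, Semi-global $C^1$ solution and exact boundary controllability for reducible quasilinear hyperbolic systems, {\it M2AN Math. Model. Numer. Anal.} 34 (2000), 399--408.

\bibitem{Majda} A. Majda, {\it Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}, Springer, 1984.

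\bibitem{PR} N. Petit and P. Rouchon, Flatness of heavy chain systems, {\it SIAM J. Control Optim.} 40 (2001), 475--495.

\bibitem{RPP} A. Rybkin, E. Pelinovsky and N. Palmer, Inverse problem for the nonlinear long wave runup on a plane sloping beach, arXiv:2304.04975.

\bibitem{ZG} M. Zhang and H. Gao, Null controllability of some degenerate wave equations, arXiv:1509.00545.

\bibitem{ZG2} M. Zhang and H. Gao, Interior controllability of semi-linear degenerate wave equations, {\it J. Math. Anal. Appl.} 457 (2018), 10--22.

\bibitem{ZLH} Y. Zhuo, Z. Liu and F. Huang, Exact boundary controllability of the one-dimensional full Euler equations for all adiabatic exponents, arXiv:2612.36716.

\end{thebibliography}

\end{document}
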